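# The Relative Game without Finiteness Conditions

Claude

*Autonomous unpublished manuscript*

Topsøe's minimax theorem for the relative game assumes that nature's distributions form a convex set and all have finite divergence. We remove both assumptions. For any set on any state space, the observer's maximin payoff is the infimum of the divergence over a hull consisting of ordinary probability measures. For measurable families on countably generated state spaces, mixtures suffice. The reference distribution may be replaced by a convex, setwise compact set. Among closed convex reference sets, compactness is also necessary if an independent uniform variable is adjoined to the observation. Finally, we determine the reference distributions for which a conjecture of Topsøe holds.

## INTRODUCTION OF THE GAMES

Let $M$ be the set of distributions on a measurable space $(I,\mathscr I)$. As in [16], $\langle g,\mu\rangle$ is the integral of $g$, $D(\cdot\|\cdot)$ is divergence, $\|\cdot\|$ is total variation, and $M_\eta=\{\mu\in M\mid\mu\ll\eta\}$. We put $\langle g,\mu\rangle=-\infty$ whenever $\langle g^-,\mu\rangle=\infty$. Also, $\inf\emptyset=\infty$ and $0\cdot\infty=0$.

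Fix a non-empty set $R\subseteq M$ of *reference distributions*. For measurable $f:I\to[0,\infty]$ put
$$\rho(f)=\sup_{\eta\in R}\langle f,\eta\rangle .$$
A *codeimprovement* is a measurable $\Delta:I\to[-\infty,\infty]$ with $\rho(e^\Delta)\le1$. These functions form the set $K_R$. In the *relative game* $C\|R$, nature chooses $\mu$ from a non-empty set $C\subseteq M$, and the observer chooses $\Delta\in K_R$ and receives $\langle\Delta,\mu\rangle$. Put
$$\beta(C\|R)=\sup_{\Delta\in K_R}\inf_{\mu\in C}\langle\Delta,\mu\rangle,$$
$$D(\mu\|R)=\inf_{\eta\in R}D(\mu\|\eta),\qquad D_{\min}(C\|R)=\inf_{\mu\in C}D(\mu\|R).$$
A strategy attaining $\beta$ is *optimal*. We write $\eta$ for $R=\{\eta\}$.

In [16], $R=\{\eta\}$, $C\subseteq M_\eta$, codeimprovements satisfy $\langle e^\Delta,\eta\rangle=1$, and undefined payoffs are disregarded. This gives the same $\beta$. Indeed, normalizing $\Delta$ does not lower any payoff, and for $0<\varepsilon<1$ the codeimprovement
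$$\Delta_\varepsilon=\log\big((1-\varepsilon)e^\Delta+\varepsilon\big)\ \ge\ \Delta+\log(1-\varepsilon)\tag{1}$$
is bounded below and turns every undefined payoff into $+\infty$.

The main theorem on this game is Theorem 9 of [16]. If $C\subseteq M_\eta$ is convex and *every* $\mu\in C$ has $D(\mu\|\eta)<\infty$, then
$$\beta(C\|\eta)=D_{\min}(C\|\eta),\tag{2}$$
and the observer has a unique optimal strategy. Topsøe conjectured that $D_{\min}(C\|\eta)<\infty$ would be enough.

The game was carried over to other losses by Grünwald and Dawid [7]. Sets of reference distributions appear in the work of Grünwald, de Heide and Koolen [8], where $e^\Delta$ is called an e-variable and $\beta$ is the GROW value. The case of a one-point set $C$ is solved in [14].

The most complete results known to us are those of Ram, Larsson, Ruf and Ramdas [15]. When $e^\Delta$ is required to be *bounded*, they prove a duality theorem for all $C$ and $R$, using finitely additive measures. Boundedness may lower $\beta$, however, even for a single reference distribution (their Example 5.1). For $\beta$ itself, their theorems put conditions of finiteness or compactness type on $C$. Their Example 5.2 shows that (2) can fail for a convex $C\subseteq M_\eta$, and they remark that an unrestricted duality theorem for $\beta$ does not appear possible.

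We shall find $\beta(C\|R)$ for *every* $C$, provided that $R$ is convex and compact (Theorems 1–3). As far as we know, this is new already for a single reference distribution. Theorem 4 shows why compactness of $R$ is needed, and Theorem 5 determines when Topsøe's conjecture holds.

Topological terms applied to $R$ always refer to the *setwise* topology, in which $\eta\mapsto\langle g,\eta\rangle$ is continuous for every bounded measurable $g$. We use the following classical facts, cf. [2], Sections 4.6–4.7, especially Theorem 4.7.25. The set $R$ is relatively compact if and only if $\rho(1_{A_n})\to0$ for every sequence of disjoint measurable sets. In that case some countable convex combination $\lambda$ of members of $R$ satisfies
$$\rho(1_A)\to0\quad\text{as}\quad\lambda(A)\to0.\tag{3}$$
If $R$ is convex and compact, then $\lambda\in R$. Single distributions, convex hulls of finite sets and balls $\{\eta\mid D(\eta\|\eta_0)\le a\}$ are convex and compact. Passing to the closed convex hull of $R$ does not change $K_R$.

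By the *minimax theorem* we mean the following result [5]. If a real function $F(x,y)$ is convex and lower semi-continuous in $x$ on a compact convex set, and concave in $y$ on a convex set, then $\min_x\sup_yF=\sup_y\min_xF$.

If $\eta\in R$, $\Delta\in K_R$ and $D(\mu\|\eta)<\infty$, then $\langle\Delta^+,\mu\rangle<\infty$ and
$$\langle\Delta,\mu\rangle=D(\mu\|\eta)-D(\mu\|e^\Delta\eta),\tag{4}$$
cf. Lemma 5 of [16]. Here $e^\Delta\eta$ has mass at most 1. Placing the missing mass at an extra point, we see that $D(\mu\|e^\Delta\eta)$ is lower semi-continuous in $\mu$ and is at least $\frac12\|\mu-e^\Delta\eta\|^2$. In particular, $\langle\Delta,\mu\rangle\le D(\mu\|R)$ always holds.

The next lemma is known, cf. [14], [15].

**Lemma 1.** Let $R$ be convex and compact. For every $\mu\in M$, $D(\mu\|R)$ is the supremum of $\langle\Delta,\mu\rangle$ over the bounded $\Delta\in K_R$.

**Proof.** By the Donsker–Varadhan formula, $D(\mu\|\eta)$ is the supremum of $\langle g,\mu\rangle-\log\langle e^g,\eta\rangle$ over bounded measurable $g$. This expression is concave in $g$, and convex and continuous in $\eta$. The minimax theorem gives $D(\mu\|R)=\sup_g\langle g-\log\rho(e^g),\mu\rangle$, and $g-\log\rho(e^g)\in K_R$. □

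Call a measurable $G:I\to[0,\infty]$ a *gauge* if $\rho(e^{sG})<\infty$ for some $s>0$. By Jensen's inequality we may then choose $s$ with $\rho(e^{sG})\le2$. Sums and positive multiples of gauges are gauges, and $\Delta^+$ is a gauge for $\Delta\in K_R$.

A set $N\subseteq M$ is *negligible* if a single gauge $G$ has $\langle G,\mu\rangle=\infty$ for all $\mu\in N$. "Almost all $\mu$" means all $\mu$ outside a negligible set. This adapts Fuglede's exceptional systems of measures [6]. If $\rho(1_A)=0$, then $\infty\cdot1_A$ is a gauge, so $\mu(A)=0$ for almost all $\mu$.

**Lemma 2.** Let $R$ be arbitrary.

(a) A countable union of negligible sets is negligible.

(b) If $D(\mu\|R)<\infty$, every gauge is $\mu$-integrable.

(c) Let $N$ be negligible, $\Delta\in K_R$ and $0<\varepsilon<1$. There is $\Delta'\in K_R$ with $\Delta'\ge\Delta+\log(1-\varepsilon)$ and $\langle\Delta',\mu\rangle=\infty$ on $N$. Hence $\beta(C\|R)=\beta(C\setminus N\|R)$.

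**Proof.** (a): Scale the gauges so that $\rho(e^{G_n})\le2$, and put $G=\sum_1^\infty2^{-n}G_n$. By convexity, $\rho(e^G)\le2$.

(b): If $\rho(e^G)\le2$, then $G-\log2\in K_R$, so $\langle G,\mu\rangle\le D(\mu\|R)+\log2$.

(c): Take a gauge $G$ for $N$ with $\rho(e^G)\le2$, and put $e^{\Delta'}=(1-\varepsilon)e^\Delta+\frac\varepsilon2e^G$. □

We define the *hull* of $C$ by
$$\hat C=\Big\{\nu\in M\ \Big|\ \langle G,\nu\rangle\ge\inf_{\mu\in C}\langle G,\mu\rangle\ \text{ for every gauge }G\Big\}.$$
It is convex and contains all mixtures of members of $C$. Since bounded non-negative measurable functions are gauges, it lies in the setwise closed convex hull of $C$.

Let $\nu\in\hat C$ have $D(\nu\|R)<\infty$, and let $\Delta\in K_R$. Apply the definition to the gauge $(\Delta+n)^+$, subtract $n$, and let $n\to\infty$. This gives
$$\inf_{\mu\in C}\langle\Delta,\mu\rangle\le\langle\Delta,\nu\rangle\le D(\nu\|R).\tag{5}$$

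## THE RELATIVE GAME

In this section $R$ is convex and compact, and $\lambda\in R$ satisfies (3). The state space and the set $C$ are arbitrary. Compactness enters mainly through the following lemma.

**Lemma 3.** Let $g_n:I\to[0,\infty]$ be measurable functions which converge $\lambda$-a.e. and satisfy $\rho(e^{g_n})\le2$. Then some subsequence is dominated everywhere by a gauge.

**Proof.** Put $g=\liminf g_n$. By Fatou's lemma $\rho(e^g)\le2$, so $g<\infty$ $\lambda$-a.e. The sets $A_n=\{g_n>g+1\}$ therefore satisfy $\lambda(A_n)\to0$. By (3) we may pass to a subsequence with $\rho(1_{A_n})\le4^{-n}$. Its supremum $G$ satisfies
$$e^{G/2}\le e^{(g+1)/2}+\sum_ne^{g_n/2}1_{A_n}.$$
By the Cauchy–Schwarz inequality, $\rho(e^{g_n/2}1_{A_n})\le\sqrt2\cdot2^{-n}$. Hence $\rho(e^{G/2})<\infty$. □

**Lemma 4.** To every sequence $(\Delta_n)\subseteq K_R$ there is $\Delta\in K_R$ such that
$$\langle\Delta,\mu\rangle\ge\liminf_{n\to\infty}\langle\Delta_n,\mu\rangle\quad\text{for almost all }\mu.$$

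**Proof.** The sequence $(e^{\Delta_n})$ is bounded in $L^1(\lambda)$. By Komlós' theorem [13], it has a subsequence whose arithmetic means converge $\lambda$-a.e. to a finite limit. Averaging the terms numbered $n+1,\dots,2n$ of that subsequence, we get convex combinations $f_n$ of the $e^{\Delta_m}$, $m\ge n$, which converge $\lambda$-a.e.

Put $\Delta=\log\liminf f_n$. By Fatou's lemma, $\Delta\in K_R$. By concavity of the logarithm,
$$\langle\log f_n,\mu\rangle\ge\inf_{m\ge n}\langle\Delta_m,\mu\rangle .$$
By Lemma 3, $\log^+f_n$ is dominated along a subsequence by a gauge $G$. Redefine $G$ to be $\infty$ where $(f_n)$ does not converge. If $\langle G,\mu\rangle<\infty$, then along the subsequence $G-\log f_n\ge0$ converges $\mu$-a.e. to $G-\Delta$. Fatou's lemma gives the assertion for such $\mu$. □

Let $X$ be the space of $\lambda$-equivalence classes of real measurable functions $g$ for which $|g|$ is a gauge. Put
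$$B=\{g\in X\mid\rho(e^{|g|})\le2\}.$$
Then $X=\bigcup_nnB$. The set $B$ is convex and symmetric. It is bounded in $L^2(\lambda)$ since $\lambda\in R$, and closed there by Fatou's lemma.

**Lemma 5.** The space $X$, with unit ball $B$, is the dual of a Banach space $E\subseteq L^1(\lambda)$ under the pairing $\int gu\,d\lambda$. On each $nB$, the weak\* topology is the weak topology of $L^2(\lambda)$.

**Proof.** Put $\|u\|_E=\sup_{g\in B}\int|gu|\,d\lambda$. Since the constant $\log2$ lies in $B$, this norm dominates a multiple of the $L^1$-norm. By Fatou's lemma, the functions with $\|u\|_E<\infty$ form a Banach space. It contains $L^2(\lambda)$ continuously. Let $E$ be the closure of $L^2(\lambda)$ in it.

Each $g\in B$ defines a functional of norm at most 1 on $E$. Conversely, such a functional is represented on $L^2(\lambda)$ by some $g\in L^2(\lambda)$ with
$$\int gu\,d\lambda\le\|u\|_E=\sup_{h\in B}\int hu\,d\lambda,\qquad u\in L^2(\lambda).$$
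As $B$ is closed and convex, $g\in B$. Density of $L^2(\lambda)$ in $E$ extends the representation to $E$ and gives the last assertion. □

For $0<\varepsilon<1$ put
$$Y_\varepsilon=\{g\in X\mid g\ge\log\varepsilon,\ \rho(e^g)\le1\}.$$
This set is convex and closed in $L^2(\lambda)$. It lies in a multiple of $B$, since $e^{|g|}\le e^g+1/\varepsilon$ on it. Hence it is weak\* compact. By Lemma 1 and (1),
$$\sup_{g\in Y_\varepsilon}\langle g,\nu\rangle\ge D(\nu\|R)+\log(1-\varepsilon),\qquad\nu\in M_\lambda.\tag{6}$$

We can now prove the main result.

**Theorem 1.** Let $R$ be convex and compact. For every non-empty $C\subseteq M$,
$$\beta(C\|R)=D_{\min}(\hat C\|R),$$
whether these numbers are finite or not.

**Proof.** The inequality "$\le$" follows from (5). For the converse, assume that $\beta(C\|R)<b<\infty$. Put
$$Q=\{g\in X\mid\langle g,\mu\rangle\ge0\text{ for almost all }\mu\in C\}.$$
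For almost all $\mu$, a given version of $g$ is $\mu$-integrable, and two given versions agree $\mu$-a.e. Thus $Q$ is well defined. By Lemma 2 (a), it is a convex cone. It contains the non-negative members of $X$.

We claim that $Q$ is weak\* closed. Let $g_k\in Q\cap nB$ converge to $g$ in $L^2(\lambda)$. Passing to a subsequence, we may assume that $g_k\to g$ $\lambda$-a.e. By Lemma 3, applied to $|g_k|/n$, we may also assume that all $|g_k|$ are dominated by one gauge $G$. By Lemma 2 (a), almost all $\mu\in C$ have the following three properties:

- $\langle G,\mu\rangle<\infty$;
- $g_k\to g$ $\mu$-a.e.;
- $\langle g_k,\mu\rangle\ge0$ for all $k$.

By dominated convergence, $g\in Q$. So the convex set $Q\cap nB$ is closed in $L^2(\lambda)$, hence weakly compact, hence weak\* compact by Lemma 5. By the Krein–Šmulian theorem, a convex subset of a dual Banach space is weak\* closed when its intersections with all closed balls about 0 are. This proves the claim.

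The sets $Y_\varepsilon$ and $b+Q$ are disjoint. Indeed, a common element would be a codeimprovement with payoff at least $b$ for almost all $\mu\in C$, and Lemma 2 (c) would give $\beta(C\|R)\ge b$. One set is weak\* compact and the other is weak\* closed, so there is $u\in E$ with
$$\sup_{g\in Y_\varepsilon}\int gu\,d\lambda<\inf_{g\in b+Q}\int gu\,d\lambda.\tag{7}$$
Since $Q$ is a cone, $\int gu\,d\lambda\ge0$ on $Q$, and the right hand side of (7) is $b\int u\,d\lambda$. Since $Q$ contains all indicator functions, $u\ge0$. By (7), $u\ne0$, so we may normalize $u$ to make $\nu=u\lambda$ a distribution. From (6) and (7),
$$D(\nu\|R)\le b-\log(1-\varepsilon).$$

Finally, let $G$ be a gauge and let $t\le\inf_{\mu\in C}\langle G,\mu\rangle$ be real. Then $G$ is finite $\lambda$-a.e. and $G-t\in Q$, so $\langle G,\nu\rangle\ge t$. Thus $\nu\in\hat C$. Now let $\varepsilon\to0$ and $b\downarrow\beta(C\|R)$. □

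By Lemma 1, $D_{\min}(C\|R)$ is the upper value of the game. So the game has a value precisely when passing from $C$ to $\hat C$ does not lower $D_{\min}$. Neither the convex hull nor its closure can replace $\hat C$ in Theorem 1, as is shown by Examples 5.2 and 5.1 of [15], respectively.

The statements of [16] about the center of attraction also extend to arbitrary sets.

**Theorem 2.** Let $R$ be convex and compact, let $C\subseteq M$ be non-empty, and put $\beta=\beta(C\|R)$.

(i) $\beta=\infty$ if and only if $C$ is negligible.

(ii) If $\beta<\infty$, there is $\Delta^*\in K_R$ with $\langle\Delta^*,\mu\rangle\ge\beta$ for almost all $\mu\in C$. It satisfies
$$D(\nu\|\eta)\ge\beta+D(\nu\|e^{\Delta^*}\eta)\quad\text{for all }\nu\in\hat C,\ \eta\in R.\tag{8}$$

(iii) Let $R=\{\eta\}$ and $\beta<\infty$. Then $\mu^*=e^{\Delta^*}\eta$ is a distribution, and $\|\nu_n-\mu^*\|\to0$ whenever $(\nu_n)\subseteq\hat C$ and $D(\nu_n\|\eta)\to\beta$. For every $\Delta\in K_\eta$,
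$$\inf_{\mu\in C}\langle\Delta,\mu\rangle\le\beta-D(\mu^*\|e^\Delta\eta).\tag{9}$$
In particular, any optimal strategy equals $\Delta^*$ $\eta$-a.e.

**Proof.** Apply Lemma 4 to a sequence with $\inf_{\mu\in C}\langle\Delta_n,\mu\rangle\to\beta$. We obtain $\Delta^*\in K_R$ and a gauge $G$ such that $\langle\Delta^*,\mu\rangle\ge\beta$ for all $\mu\in C$ with $\langle G,\mu\rangle<\infty$.

(i): If $\beta=\infty$, the gauge $G+(\Delta^*)^+$ shows that $C$ is negligible. The converse follows from Lemma 2 (c).

(ii): We may assume that $D(\nu\|\eta)<\infty$. For $s>0$, the gauge $(\Delta^*+n)^++sG$ has integral at least $\beta+n$ for every $\mu\in C$, hence also for $\nu$. By Lemma 2 (b), we may let $s\to0$ and then $n\to\infty$. This gives $\langle\Delta^*,\nu\rangle\ge\beta$, and (8) follows from (4).

(iii): Sequences $(\nu_n)$ as stated exist by Theorem 1. By (8), $D(\nu_n\|\mu^*)\to0$. Hence $\|\nu_n-\mu^*\|\to0$ and $\mu^*\in M$. By (5) and (4), for large $n$,
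$$\inf_{\mu\in C}\langle\Delta,\mu\rangle\le D(\nu_n\|\eta)-D(\nu_n\|e^\Delta\eta).$$
Lower semi-continuity gives (9). □

The next result identifies a situation in which the hull may be ignored. Together with Theorem 2, it contains Theorem 9 of [16].

**Proposition 1.** Let $R$ be convex and compact and let $C$ be convex. If $N=\{\mu\in C\mid D(\mu\|R)=\infty\}$ is negligible, then $\beta(C\|R)=D_{\min}(C\|R)$. If $N$ is empty, $\Delta^*$ is optimal.

**Proof.** The set $C\setminus N$ is convex, so by Lemma 2 (c) we may assume $N=\emptyset$. Let $\mu\in C$. Then $\mu\ll\lambda$. By Lemma 3, Lemma 2 (b) and dominated convergence, the affine function $g\mapsto\langle g,\mu\rangle$ is $L^2(\lambda)$-continuous on $Y_\varepsilon$. Its upper and lower level sets are convex, so it is also weakly continuous. The minimax theorem and (6) give
$$\beta(C\|R)\ge\max_{g\in Y_\varepsilon}\inf_{\mu\in C}\langle g,\mu\rangle=\inf_{\mu\in C}\max_{g\in Y_\varepsilon}\langle g,\mu\rangle\ge D_{\min}(C\|R)+\log(1-\varepsilon).$$
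Let $\varepsilon\to0$. The opposite inequality follows from (5). By Lemma 2 (b), no member of $C$ is exceptional in Theorem 2 (ii), so $\Delta^*$ is optimal. □

## THE MIXED GAME

We now show that, under measurability assumptions, nature needs only the part of $\hat C$ that she can reach by randomizing.

A *measurable family* $(\mu_\theta)_{\theta\in\Theta}$ consists of distributions indexed by a non-empty standard Borel space $\Theta$, with $\theta\mapsto\mu_\theta(A)$ Borel for each $A\in\mathscr I$. A *prior* is a distribution $W$ on $\Theta$. Its *mixture* is $\mu_W=\int\mu_\theta\,dW(\theta)$.

We need Choquet's theorem ([12], 30.1 and 30.13). Let $c$ be an increasing $[0,\infty]$-valued function on the subsets of a Polish space, continuous along increasing sequences. Assume that for compact $L$, $c(L)$ is finite and equals the infimum of $c(U)$ over open $U\supseteq L$. Then for every analytic set $S$, $c(S)$ is the supremum of $c(L)$ over compact $L\subseteq S$.

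**Lemma 6.** Let $I$ be compact metrizable with its Borel sets, and let $R$ be convex and setwise compact. Give $M$ the topology induced by the continuous functions on $I$. For $S\subseteq M\times\mathbb R$ put
$$V(S)=\sup_{\Delta\in K_R}\ \inf_{(\mu,t)\in S}\big[\langle\Delta,\mu\rangle-t\big].$$

(a) If $S_n\uparrow S$, then $V(S_n)\downarrow V(S)$.

(b) If $L$ is compact and $v<V(L)$ is real, there is a real continuous $\Delta\in K_R$ with $\langle\Delta,\mu\rangle-t>v$ on $L$.

**Proof.** (a): Clearly $V(S)\le\lim V(S_n)$. Let $v<\lim V(S_n)$ be real. Choose $\Delta_n\in K_R$ with $\langle\Delta_n,\mu\rangle-t\ge v$ on $S_n$. For the $\Delta$ of Lemma 4, this inequality holds for all $(\mu,t)\in S$ with $\mu$ outside a negligible set. By Lemma 2 (c), $V(S)\ge v$.

(b): By (1), there are $\varepsilon>0$ and $\Delta_0\in K_R$, bounded below, with $\langle\Delta_0,\mu\rangle-t>v+\log(1+\varepsilon)$ on $L$. Write $e^{\Delta_0}=\sum_1^\infty a_k1_{A_k}$ with Borel sets $A_k$ and $0<a_k<\infty$. By (3) and regularity of $\lambda$, there are open sets $U_k\supseteq A_k$ with $\rho(1_{U_k\setminus A_k})\le\varepsilon2^{-k}/a_k$.

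The function $h=\sum a_k1_{U_k}$ is lower semi-continuous, dominates $e^{\Delta_0}$ and has $\rho(h)\le1+\varepsilon$. So $\log(h/(1+\varepsilon))$ is the increasing limit of real continuous functions $\Delta_n\in K_R$. By monotone convergence, the increasing open sets $\{(\mu,t)\mid\langle\Delta_n,\mu\rangle-t>v\}$ cover $L$. One of them contains $L$. □

**Theorem 3.** Let $\mathscr I$ be countably generated and let $R$ be convex and compact. For every measurable family $(\mu_\theta)$ and every Borel function $\xi:\Theta\to\mathbb R$,
$$\sup_{\Delta\in K_R}\inf_{\theta\in\Theta}\big[\langle\Delta,\mu_\theta\rangle-\xi(\theta)\big]=\inf_W\big[D(\mu_W\|R)-\langle\xi,W\rangle\big],\tag{10}$$
where $W$ ranges over the priors for which $\xi$ is integrable. In particular, for $C=\{\mu_\theta\mid\theta\in\Theta\}$,
$$\beta(C\|R)=\inf_WD(\mu_W\|R).$$

**Proof.** By (1), only $\Delta$ bounded below need be considered on the left of (10). Integration with respect to $W$ then gives "$\le$".

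A countable generator of $\mathscr I$ defines a measurable map of $I$ into $\{0,1\}^{\mathbb N}$ through which every measurable extended real function factors. Transporting all distributions by this map preserves convexity and compactness of $R$. It also preserves both sides of (10), the right one by Lemma 1. So we may assume that we are in the setting of Lemma 6.

The function $c=e^{-V}$ satisfies the hypotheses of Choquet's theorem. Continuity along increasing sequences is (a), finiteness on compact sets follows by taking $\Delta=0$, and approximation by open sets follows from (b). The set $S=\{(\mu_\theta,\xi(\theta))\mid\theta\in\Theta\}$ is analytic. Hence the left side of (10) is
$$V(S)=\inf\{V(L)\mid L\subseteq S\text{ compact and non-empty}\}.$$

Fix such an $L$. For a distribution $w$ on $L$, denote by $\mu_w$ and $t_w$ the averages of the two coordinates. Let $\Delta$ range over the convex set of real continuous members of $K_R$. By (b) and the minimax theorem,
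$$V(L)=\sup_\Delta\min_w\big[\langle\Delta,\mu_w\rangle-t_w\big]=\min_w\sup_\Delta\big[\langle\Delta,\mu_w\rangle-t_w\big]=\min_w\big[D(\mu_w\|R)-t_w\big].$$
The last step uses Lemma 1, and (b) for a one-point set.

By the Jankov–von Neumann theorem ([12], 18.1), the map $\theta\mapsto(\mu_\theta,\xi(\theta))$ has a universally measurable right inverse on $L$. It carries $w$ to a prior $W$ with $\mu_W=\mu_w$, under which $\xi$ is essentially bounded and has mean $t_w$. This proves "$\ge$". □

Thus, in the setting of Theorem 3, the game always has a value when nature may randomize. If $C$ contains its mixtures, a condition close to Csiszár's complete convexity [3], then $\beta(C\|R)=D_{\min}(C\|R)$. Neither finiteness of the divergences nor absolute continuity is needed.

A formula with priors was obtained in [8] under finiteness and attainment assumptions. Functions $\xi$ occur in the REGROW criterion of [8]. In the duality theorem for that criterion in [15], both $\xi$ and $e^\Delta$ are bounded. For $R=\{\eta\}$ and $\xi(\theta)=D(\mu_\theta\|\eta)<\infty$, (10) is a form of the known redundancy–capacity theorem, cf. [10].

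On general state spaces the hull cannot be replaced by mixtures. Let $I=[0,1]\cup\{*\}$, and let $\mathscr I$ be generated by the meager Borel subsets of $[0,1]$. Take $\eta=\delta_*$ and $\mu_\theta=\delta_\theta$ for $\theta\in[0,1]$. Every prior is concentrated on a meager Borel set, so $D(\mu_W\|\eta)=\infty$. But every measurable function equals its value at $*$ outside a meager set, so $\eta\in\hat C$ and $\beta=0$.

## THE ROLE OF COMPACTNESS

Let $m$ be Lebesgue measure on $[0,1)$ and put $R'=\{\eta\otimes m\mid\eta\in R\}$. This amounts to adjoining an independent uniform variable to the observation. If $R$ is convex and compact, so is $R'$.

**Theorem 4.** Assume that $R$ is not relatively compact. Then there is a measurable family on $I\times[0,1)$ whose set $C$ of mixtures satisfies $\hat C=C$, the hull being taken relative to $R'$, and
$$\beta(C\|R')<\infty,\qquad\sup_{\Delta\in K_{R'}}\langle\Delta,\mu\rangle=\infty\quad\text{for every }\mu\in C.$$
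Hence, for closed convex $R$, the formula of Theorem 1 holds for $R'$ and all $C$ if and only if $R$ is compact. When $\mathscr I$ is countably generated, the same is true of Theorem 3.

**Proof.** There are $\delta>0$, disjoint sets $A_j$ and distributions $\eta_j\in R$ with $\eta_j(A_j)\ge\delta$, where $j$ runs through a countably infinite set.

Put $N_k=2^{4^k}$. Call a set $[a,b)$ of positive integers, $a<b<\infty$, a *window* with start $a$ and end $b$. We may take the indices $j$ to be all tuples $(k;T_1,\dots,T_{N_k})$ with $k\ge1$ and pairwise disjoint windows $T_i$. Such a $j$ gives rise to $N_k$ *cells*
$$c=A_j\times\big[(i-1)/N_k,\ i/N_k\big),\qquad 1\le i\le N_k.$$
This cell has *level* $k$ and window $T_i$. Let $\nu_c$ be $\eta_j\otimes m$ conditioned on $c$. All cells are disjoint.

Let $\Theta$ consist of the sequences $\theta=(c_1,c_2,\dots)$ in which $c_k$ has level $k$ and the window of $c_{k+1}$ starts at the end of the window of $c_k$. This is a non-empty closed subset of a countable product of countable discrete spaces. Put
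$$\mu_\theta=\sum_{k\ge1}2^{-k}\nu_{c_k}.$$

We first show that each mixture allows arbitrarily large payoffs. Let $f_n$ equal $N_k$ on each cell of level $k$ whose window contains $n$, and 0 elsewhere. The windows belonging to one index $j$ are disjoint, so $\int f_n(x,y)\,dm(y)\le1$ for every $x$. Hence $\Delta_n=\log\frac12(1+f_n)\in K_{R'}$.

Given $\theta$, every large $n$ lies in the window of some $c_{k(n)}$, and $k(n)\to\infty$. Therefore
$$\langle\Delta_n,\mu_\theta\rangle\ge2^{-k(n)}\log N_{k(n)}-\log2\to\infty.$$
Since $\Delta_n\ge-\log2$, Fatou's lemma gives $\langle\Delta_n,\mu_W\rangle\to\infty$ for every prior $W$.

Next we bound $\beta$. Let $\Delta\in K_{R'}$, and call a cell $c$ *cheap* if $\langle e^\Delta,\nu_c\rangle\le1/\delta$. The average of $\langle e^\Delta,\nu_c\rangle$ over the cells belonging to $j$ is at most $1/\eta_j(A_j)\le1/\delta$. So among any $N_k$ disjoint windows, one is the window of a cheap cell of level $k$.

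It follows that there is $b_k$ such that *every* window with start at least $b_k$ is the window of a cheap cell of level $k$. Otherwise we could pick $N_k$ disjoint exceptions. Choose $a_1<a_2<\cdots$ with $a_k\ge b_k$, and cheap cells $c_k$ of level $k$ with windows $[a_k,a_{k+1})$. For $\theta=(c_k)$, Jensen's inequality gives $\langle\Delta,\mu_\theta\rangle\le\log(1/\delta)$. Thus $\beta(C\|R')\le\log(1/\delta)$.

It remains to show that $\hat C=C$. Every $\mu\in C$ satisfies the following conditions:

- $\mu(A\cap c)=\mu(c)\nu_c(A)$ for each cell $c$ and each measurable $A$;
- the cells of level $k$ have total mass $2^{-k}$;
- the cells of level $k$ whose windows end at $a$ have twice the total mass of the cells of level $k+1$ whose windows start at $a$.

Each condition has the form $\langle g,\mu\rangle=\text{const}$ with $g$ bounded. Using the gauges $\sup|g|\pm g$, we see that it holds for every $\nu\in\hat C$.

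For such a $\nu$, $p_k(c)=2^k\nu(c)$ is a distribution on the cells of level $k$. Draw $c_1$ from $p_1$. Then draw $c_{k+1}$ from $p_{k+1}$, conditioned on its window starting at the end of that of $c_k$. By the third condition, $c_k$ has distribution $p_k$ for every $k$. By the first two, the resulting prior has mixture $\nu$. □

The theorem applies, for instance, to two independent observations from a normal distribution with variance 1 and unknown real mean. Their difference supplies the uniform variable. We do not determine for which non-compact sets $R$ the formulas hold when no such variable is present.

## A SINGLE REFERENCE DISTRIBUTION

We return to the conjecture that follows Theorem 9 of [16]. It has two parts: existence of the value, and existence of an optimal strategy. They hold for different classes of reference distributions.

**Theorem 5.** Let $\eta\in M$, and let $C$ range over the convex subsets of $M_\eta$ with $D_{\min}(C\|\eta)<\infty$.

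(a) Equation (2) holds for all such $C$ if and only if $\eta$ is purely atomic and the masses $\eta_i$ of its atoms satisfy $\sum\eta_i^s<\infty$ for some $0<s<1$.

(b) The observer has an optimal strategy for all such $C$ if and only if $\eta$ consists of finitely many atoms.

**Proof.** We shall use the fact that $\mu\ge t\sigma$, $t>0$ and $D(\sigma\|\eta)=\infty$ imply $D(\mu\|\eta)=\infty$. For distributions in $M_\eta$ this is seen by integrating $x\log^+x$ of the densities.

(a): Assume the condition, and let $\kappa$ equal $\log(1/\eta_i)$ on the $i$th atom. Then $\langle e^{(1-s)\kappa},\eta\rangle=\sum\eta_i^s$, so $\kappa$ is a gauge. Since $D(\mu\|\eta)\le\langle\kappa,\mu\rangle$ on $M_\eta$, the members of $C$ with infinite divergence form a negligible set. Proposition 1 gives (2).

If the condition fails, there are disjoint sets $A_i$ of masses $\eta_i>0$ with $\sum\eta_i^s=\infty$ for all $s<1$. Take the atoms if $\eta$ is purely atomic. Otherwise take subsets of the non-atomic part with masses proportional to $1/(i\log^2(i+1))$.

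Let $S_n$ be the union of the $A_i$ with $e^{-n-1}<\eta_i\le e^{-n}$. We have
$$\sum_i\eta_i^s\le\sum_n\eta(S_n)\,e^{(n+1)(1-s)}.$$
So for each $\varepsilon>0$, $\eta(S_n)\ge e^{-\varepsilon n}$ for infinitely many $n$. Hence there are $n_1<n_2<\cdots$ with
$$L_k:=1+\log\big(1/\eta(S_{n_k})\big)\le2^{-k}n_k.$$
Define a probability vector by $p_k=a2^{-k}/L_k$, where $a$ is the normalizing constant. Its entropy $H(p)$ is finite since $p_k\le a2^{-k}$. Moreover, $p_kn_k\ge a$ for all $k$.

For each sequence $\theta=(i_k)$ with $A_{i_k}\subseteq S_{n_k}$, put $\mu_\theta=\sum p_k\,\eta(\cdot\mid A_{i_k})$. Then
$$D(\mu_\theta\|\eta)=\sum_kp_k\log(p_k/\eta_{i_k})\ge\sum_kp_kn_k-H(p)=\infty.$$
Now choose the $i_k$ independently, with probabilities proportional to $\eta_i$. The resulting mixture is $\mu_W=\sum p_k\,\eta(\cdot\mid S_{n_k})$, and
$$D(\mu_W\|\eta)\le\sum_kp_kL_k=a.$$

Pick $i$ with $\log(1/\eta_i)>a$. Let $C$ be the convex hull of $\eta(\cdot\mid A_i)$ and all the $\mu_\theta$. The only member of $C$ with finite divergence is $\eta(\cdot\mid A_i)$, so $D_{\min}(C\|\eta)=\log(1/\eta_i)$. But $\mu_W\in\hat C$, so $\beta(C\|\eta)\le a$ by (5). Thus (2) fails.

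(b): If $\eta$ consists of finitely many atoms, all members of $M_\eta$ have finite divergence, and Proposition 1 applies.

Otherwise there are disjoint sets $A_k$ with $0<\eta(A_k)\le\exp(-2^k)$. The distribution $\sigma=\sum_1^\infty2^{-k}\eta(\cdot\mid A_k)$ then has $D(\sigma\|\eta)=\infty$. Take a distribution $\mu_0=e^{\Delta_0}\eta\ne\eta$ with $\Delta_0$ bounded. Since $\langle\Delta_0,\eta\rangle=-D(\eta\|\mu_0)<0$, the distribution $\mu_1=(1-t)\eta+t\sigma$ has $\langle\Delta_0,\mu_1\rangle<0$ for some small $t>0$.

Let $C$ be the segment from $\mu_0$ to $\mu_1$. As $D(\mu_1\|\eta)=\infty$, Lemma 1 and Theorem 2 (i) show that $\{\mu_1\}$ is negligible. The same gauge serves for $C\setminus\{\mu_0\}$. Hence $\beta(C\|\eta)=D(\mu_0\|\eta)>0$.

By (4) with $\mu=\mu_0$, an optimal strategy would equal $\Delta_0$ $\eta$-a.e. Its payoff against $\mu_1$ would then be negative, a contradiction. The two payoffs used here are well defined, so the convention about undefined payoffs plays no role. □

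The discrete distributions excluded in (a) are the *hyperbolic* distributions of Harremoës and Topsøe [9], who met them in the study of entropy loss in the absolute game.

Several of the tools have been adapted from elsewhere. The hull $\hat C$ is a counterpart, on nature's side, of the effective null hypothesis of Larsson, Ramdas and Ruf [14], who also obtain optimal strategies from Komlós-type arguments. The passage from dominated convergence to weak\* closedness in Theorem 1 follows Delbaen and Owari [4], who treat Orlicz spaces over a single measure. The use of Choquet's theorem is modelled on the duality between $p$-modulus and plans of Ambrosio, Di Marino and Savaré [1], and the failure in Theorem 4 is reminiscent of the behaviour of the 1-modulus found in [11]. What we believe to be new is the determination of $\beta$ for unrestricted $C$ in Theorems 1 and 3, and the characterizations in Theorems 4 and 5.
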